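\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{graphicx}
\usepackage[linesnumbered,vlined,boxruled]{algorithm2e}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\epsilon}
\newcommand{\capa}{\operatorname{cap}}

\begin{document}

\title{A Deterministic Distributed Algorithm for Maximal Solutions of Packing LPs in $O(f^7\log\Delta+\log^* n)$ LOCAL Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a deterministic algorithm in the LOCAL model that computes an exactly maximal (Pareto-optimal) solution of any packing linear program in $O(f^7\log\Delta+\log^* n)$ rounds. Here every variable appears in at most $f$ constraints, every constraint has at most $\Delta$ variables, and the $n$ nodes have unique identifiers. The coefficients are arbitrary nonnegative reals and do not affect the running time. For constant $f$, this is exponentially faster in $\Delta$ than the greedy bound of $O(f\Delta+\log^* n)$, which is optimal for the integral problem, and the dependence on $\Delta$ is optimal up to a factor of $O(\log\log\Delta)$. As a consequence, we obtain an $f$-approximation for weighted set cover with element frequency $f$ in the same number of rounds.
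\end{abstract}

\section{Introduction}
A \emph{packing LP} consists of a set $V$ of constraints, a set $E$ of variables, coefficients $a(v,e)\ge 0$, and capacities $w(v)\ge 0$. A vector $\delta\in\mathbb{R}_{\ge0}^E$ is \emph{feasible} if
\[
\sum_{e\in E}a(v,e)\,\delta(e)\le w(v)\qquad\text{for every }v\in V.
\]
It is \emph{maximal} if, in addition, every variable has a positive coefficient in some constraint that holds with equality. Let $f$ bound the number of constraints in which a variable appears, and let $\Delta$ bound the number of variables in a constraint. For coefficients in $\{0,1\}$, a maximal solution is a maximal edge packing of a weighted hypergraph of rank $f$. Its tight vertices form an $f$-approximate minimum weight vertex cover~\cite{BE81}, which is the basis of the primal-dual and local ratio algorithms for covering.

We work in the LOCAL model. The network is bipartite, with a node for every constraint and every variable, and a link whenever $a(v,e)>0$. Each node knows the data of its own row or column. The $n$ nodes have distinct $O(\log n)$-bit identifiers, and they know $f\ge2$, $\Delta\ge 2$, and a polynomial upper bound on $n$. Rounds are synchronous. Messages and local computation are unrestricted, so arithmetic is exact.

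Two lines of work are closest to ours. The first concerns \emph{nearly} maximal solutions. Bar-Yehuda, Censor-Hillel and Schwartzman~\cite{BCS17} used them to find a $(2+\eps)$-approximate vertex cover in $O(\eps^{-1}\log\Delta/\log\log\Delta)$ rounds. Ben-Basat, Even, Kawarabayashi and Schwartzman~\cite{BEKS18} made the dependence on $1/\eps$ logarithmic, and later obtained ratio $f+\eps$ for hypergraphs in $O(\log\Delta+f\log(f/\eps))$ rounds~\cite{BEKS19}. These algorithms reach ratio $f$ by taking $\eps\approx 1/(nW)$ for integer weights bounded by $W$. This brings $\log(nW)$ into the running time, and the packing need not become maximal.

The second line concerns \emph{exactly} maximal solutions. One can color the variables and raise one color class at a time, in $O(f\Delta+\log^* n)$ rounds~\cite{BEK14}. Two lower bounds suggest that the linear dependence on $\Delta$ might be inherent. Integral maximal matching in hypergraphs requires $\Omega(\min\{f\Delta,\log_{f\Delta}n\})$ deterministic rounds~\cite{BBKO23}. Maximal fractional matching in graphs requires $\Omega(\Delta)$ rounds if the running time may not depend on $n$~\cite{GHS14}.

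We show that the linear dependence can be avoided for all packing LPs with few constraints per variable. Our main result\footnote{We write $\log$ for the binary logarithm and $\ln$ for the natural one.} is a deterministic algorithm that finds an exactly maximal solution in
\[
O\left(f^7\log\Delta+\log^* n\right)
\]
rounds. To the best of our knowledge, no bound of the form $o(\Delta)+O(\log^* n)$ was known for any $f\ge3$, even with $0/1$ coefficients and unit capacities. The result has the following consequences, all in the LOCAL model.
\begin{enumerate}
\item For constant $f$ the running time is $O(\log\Delta+\log^* n)$. The first term cannot be replaced by $o(\log\Delta/\log\log\Delta)$~\cite{KMW16}, and the second cannot be dropped~\cite{GHS14}. In particular, for every fixed rank, maximal hypergraph matching and its fractional relaxation are exponentially separated in $\Delta$.
\item Weighted set cover with sets of size at most $\Delta$ and element frequency at most $f$ has a deterministic $f$-approximation in $O(f^7\log\Delta+\log^* n)$ rounds, for arbitrary nonnegative weights.
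\item Within the same bound, any feasible solution of a packing LP can be increased to a maximal one, and a minimal solution of any feasible covering LP with parameters $f,\Delta$ can be found.
\item For constant $f$, all these tasks take $O(\log n)$ rounds. The generic method, network decomposition followed by the greedy algorithm, takes $\tilde O(\log^2 n)$ rounds~\cite{GG24}.
\end{enumerate}
Section~\ref{sec:noDelta} removes the assumption that $\Delta$ is known. Unlike the algorithms of~\cite{BEKS18,BEKS19}, ours uses large messages, and we make no claim about the CONGEST model. We do not know whether a polynomial dependence on $f$ is necessary.

Our starting point is the logarithmic dependence on $1/\eps$ in~\cite{BEKS18,BEKS19}. For constant $f$, it lets us reach in $O(\log\Delta)$ rounds a solution in which every variable is $\mathrm{poly}(\Delta)$ times larger than the amount by which it can still grow. We spend this reserve by \emph{lowering} variables. Select a set $X$ of constraints, and lower the unfinished variables that avoid $X$. This creates slack around $X$ but not in $X$, so the members of $X$ can now raise their own variables until they become exactly tight. Each iteration lowers the variables by a constant factor more than the previous one, so that the new slack outweighs all earlier slack. The reserve therefore lasts for $O(\log\Delta)$ iterations.

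The challenge is to finish \emph{every} variable within this many iterations. In a graph, slack can be moved from one vertex to another along an alternating path. For $f\ge 3$ such a correction branches at every step, and we need three other devices. First, a constraint that shares most of its load with a selected constraint $v$ gets too little slack, so we let $v$ control it. Second, the sets $X$ are the classes of a weighted defective coloring, recomputed in a pipeline as the loads change. Third, a variable whose surroundings change too fast for the coloring slightly reduces its step. We prove that these reductions cannot cascade.

\paragraph{Related Work}
Khuller, Vishkin and Young~\cite{KVY94} gave a deterministic parallel algorithm for nearly maximal edge packings in hypergraphs. Koufogiannakis and Young~\cite{KY11} gave randomized $f$-approximations for covering and fractional packing in $O(\log^2 n)$ rounds. Near-optimal solutions of packing LPs can be computed locally~\cite{KMW06}, but they need not be maximal. Davies-Peck~\cite{Dav26} obtained a randomized $(2+\eps)$-approximation of vertex cover in $O(\log n/\log^2\log n)$ rounds for constant $\eps$.

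Exactly maximal edge packings in anonymous networks were studied by \AA strand \textit{et al.}~\cite{AFP09} and by \AA strand and Suomela~\cite{AS10}. Dahal and Suomela~\cite{DS23} determined the denominators that are needed in graphs when the running time is independent of $n$. For $0/1$ coefficients and unit capacities one may also use an integral maximal matching. It can be found deterministically in polylogarithmic time for constant rank~\cite{FGK17}, and in $O(\log n\log^2\log n)$ rounds in graphs~\cite{BLS27}, but not in $o(\Delta)+O(\log^*n)$ rounds~\cite{BBH19}. Table~\ref{tbl} compares the deterministic bounds for weighted instances.

\begin{table}[t]
\centering
\resizebox{\textwidth}{!}{
\begin{tabular}{|cclll|}
\hline
coefficients & rank & guarantee & time & algorithm\\
\hline
$0/1$ & $f$ & $(f+\eps)$-approximate cover & $O(f\log(f/\eps)\log n)$ & \cite{KVY94}\\
$0/1$ & $2$ & $2$-approximate cover & $O(\log n\log\Delta/\log^2\log\Delta)$ & \cite{BEKS18}\\
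$0/1$ & $f$ & $(f+\eps)$-approximate cover & $O(\log\Delta+f\log(f/\eps))$ & \cite{BEKS19}\\
$0/1$ & $f$ & $f$-approximate cover & $O(f\log n)$ & \cite{BEKS19}\\
$0/1$ & $2$ & maximal & $O(\Delta+\log^*W)$ & \cite{AS10}\\
$0/1$ & $f$ & maximal & $O(f^2\Delta^2+f\Delta\log^*W)$ & \cite{AS10}\\
any & $f$ & maximal & $O(f\Delta+\log^*n)$ & greedy and \cite{BEK14}\\
any & $f$ & maximal & $\tilde O(\log^2 n)$ & greedy and \cite{GG24}\\
any & $f$ & maximal & $O(f^7\log\Delta+\log^*n)$ & This work\\
\hline
\end{tabular}}
\caption{Deterministic algorithms. The first six rows are stated for integer weights bounded by $W=n^{O(1)}$, and they hold in models weaker than LOCAL.}
\label{tbl}
\end{table}

\section{The packing template}\label{sec:template}
We write $v\in e$ if $a(v,e)>0$ and treat a variable as the set of its constraints. Distinct variables may have the same set. We assume that this set is nonempty, since otherwise no maximal solution exists. Let $E(v)\triangleq\{e: v\in e\}$. The variables of a constraint of capacity zero can be fixed at zero and deleted, so we also assume that all capacities are positive.

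For a feasible $\delta$, the \emph{residual} of a constraint and the \emph{room} of a variable are
\[
r(v)\triangleq w(v)-\sum_{e\in E(v)}a(v,e)\delta(e),
\qquad
\rho(e)\triangleq\min_{v\in e}\frac{r(v)}{a(v,e)}.
\]
A constraint is \emph{tight} if its residual is zero. A variable is \emph{closed} if it has a tight constraint, and \emph{open} otherwise. Thus $\delta$ is maximal if and only if all variables are closed.

The template has two phases. The first builds a reserve, and the second spends it to close the variables. For the first phase we adapt the bidding algorithm of~\cite{BEKS19}. To handle arbitrary coefficients, we let a constraint slow down only those variables whose bids are significant for it.

\begin{lemma}\label{lem:reserve}
For every $\eps\in(0,1)$, a feasible $\delta$ with $0<\rho(e)\le\eps\,\delta(e)$ for every $e\in E$ can be computed deterministically in $O(f\log(\Delta/\eps))$ rounds.
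\end{lemma}
\begin{proof}
Initially $\delta=0$, all variables are active, and the bid $\beta(e)$ of $e$ is $\beta_0(e)\triangleq\rho(e)/(4\Delta)$. Let $D(v)$ be the sum of $a(v,e)\beta(e)$ over the active variables. An iteration has three steps.
\begin{enumerate}
\item A constraint $v$ with $D(v)>r(v)/32$ \emph{vetoes} every active $e$ with $a(v,e)\beta(e)>r(v)/(32\Delta)$.
\item Every active $e$ adds $\beta(e)$ to $\delta(e)$. It then halves its bid if it was vetoed, and doubles it otherwise.
\item Every $e$ with $\rho(e)\le\eps\beta_0(e)$ becomes inactive.
\end{enumerate}
We claim that $D(v)\le r(v)/4$ at the start of every iteration. This holds initially. If it holds for the current residual $r$ of $v$, then the next residual is at least $3r/4$, so it suffices to bound the next value of $D(v)$ by $3r/16$. If $D(v)\le r/32$, that value is at most $r/16$. Otherwise the variables vetoed by $v$ contribute at most $r/8$ to it, and the others at most $2\Delta\cdot r/(32\Delta)=r/16$. This proves the claim, and shows that residuals stay positive. After the first iteration $\delta(e)\ge\beta_0(e)$, and rooms never increase, so the output is as stated.

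While $e$ is active, the claim gives $\beta(e)\le\rho(e)/4\le\Delta\beta_0(e)$. Hence, whenever $v$ vetoes $e$,
\[
\eps\beta_0(e)<r(v)/a(v,e)<32\Delta^2\beta_0(e),
\]
and in that iteration $r(v)$ is multiplied by less than $31/32$. So each of the at most $f$ constraints of $e$ vetoes it $O(\log(\Delta/\eps))$ times. As long as $e$ is active, the number of doublings of its bid exceeds the number of halvings by at most $\log\Delta$. The bound follows.
\end{proof}

\section{A fast exact algorithm}\label{sec:alg}

\paragraph{Overview of Algorithm~\ref{alg}}
We first color the constraints so that any two at distance at most $4$ in the network get different colors. Linial's algorithm~\cite{Lin92} colors a graph of maximum degree $d$ with $O(d^2)$ colors in $O(\log^* n)$ rounds. Thus this \emph{base coloring} has $q=O((f\Delta)^4)$ colors. The remaining parameters are:
\begin{itemize}
\item $\gamma\triangleq 1/(4f^2)$, $\theta\triangleq1-\gamma/4$, and $K\triangleq128$;
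\item $p$, the least power of two that is at least $96f^2$, together with $p_k\triangleq4^kp$ and $P\triangleq p^2$;
\item $h$, the least positive integer with $p_h^2\ge q$, and $\Lambda\triangleq2^h\Delta$;
\item $T\triangleq\lfloor16f^2\ln(4\Delta^2\Lambda)\rfloor+1$ and $\eps\triangleq1/(2K^{TP})$.
\end{itemize}
Note that $\theta\ge63/64$, $P=O(f^4)$, $h=O(\log(f\Delta))$, and $T=O(f^2\log(f\Delta))$.

We apply Lemma~\ref{lem:reserve} with this $\eps$, and denote the resulting solution, residuals and rooms by $\delta^*$, $r^*$ and $\rho^*$. The second phase consists of \emph{sweeps} $i=0,\dots,T-1$, each of $P$ iterations. In sweep $i$, a variable $e$ has a fixed \emph{step} $s_i(e)$. Initially $s_0(e)=\rho^*(e)$. Steps never increase, and $s_i(e)=0$ exactly when $e$ was closed before sweep $i$. For $i<0$ we put $s_i\triangleq s_0$.

\paragraph{Loads and domination}
For constraints $u,z$ and a variable $e$, let
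\[
\mu_i(u,e)\triangleq a(u,e)s_i(e),\qquad
L_i(u)\triangleq\sum_{e\in E(u)}\mu_i(u,e),\qquad
L_i(u,z)\triangleq\sum_{e\in E(u)\cap E(z)}\mu_i(u,e).
\]
We call $L_i(u)$ the \emph{load} of $u$. We say that $z$ \emph{dominates} $u$ in sweep $i$ if
\begin{equation}\label{eq:dom}
L_{i-k}(u,z)>2^{-k-1}L_{i-k}(u)\qquad\text{for all }0\le k<h.
\end{equation}
For $k=0$ this says that $u$ shares most of its load with $z$. The conditions for $k>0$ are needed because the coloring is computed from older loads. A constraint that has an open variable at the start of the sweep dominates itself.

\paragraph{Stability}
A \emph{triple} of a variable $e$ is a tuple $\tau=(v,e,u)$ with $u,v\in e$. Each variable has at most $f^2$ triples. If $v$ is to raise $e$, then the slack at $u$ has to come from variables that avoid $v$. We measure this supply by
\[
M_i(\tau)\triangleq\sum_{e'\in E(u)\setminus E(v)}\min\{\mu_i(u,e'),\ \Lambda\mu_i(u,e)\}.
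\]
The truncation is what makes the running time independent of the coefficients. Let $M_i(\tau,z)$ be the part of this sum that comes from variables containing $z$. Let $M_i^+(\tau)$ be the part that comes from variables that are still open at the end of sweep $i$. The triple is \emph{stable} in sweep $i$ if $v$ dominates $u$ or
\begin{equation}\label{eq:stable}
M_{i-k}(\tau)\le2^{k+1}M_i^+(\tau)\qquad\text{for all }0\le k<h.
\end{equation}
A variable is stable if all its triples are. At the end of the sweep, every open unstable variable multiplies its step by $1-\gamma$.

\paragraph{An iteration}
Sweep $i$ uses a coloring $\chi_i:V\to\{1,\dots,P\}$, which is constructed in Lemma~\ref{lem:color}. Each iteration selects one color class $X$. A constraint $u$ is \emph{controlled by $v$} if $v$ is the only member of $X$ that dominates $u$. If there is no such $v$, then $u$ is \emph{uncontrolled}. An open variable $e$ is \emph{assigned to $v$} if $e\cap X=\{v\}$ and every constraint of $e$ is either uncontrolled or controlled by $v$.

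Only assigned variables are raised. A constraint $v\in X$ may use the entire residual of each constraint that it controls. An uncontrolled constraint $u$ allows an open variable $e\in E(u)$ to use the fraction
\[
\sigma_i(u,e)\triangleq\frac12\left(\frac1\Delta+\frac{\mu_i(u,e)}{L_i(u)}\right)
\]
of its residual. These fractions sum to at most one.

\begin{algorithm}[htbp]
\caption{A maximal solution of a packing LP. The minimum of an empty set is $\infty$.}
\label{alg}
Compute the base coloring\\
Compute $\delta=\delta^*$ by Lemma~\ref{lem:reserve}, and set $s_0(e)=\rho^*(e)$ for every $e$\\
\For{$i=0,\dots,T-1$}{
  Compute $\chi_i$ by Lemma~\ref{lem:color}\\
  \For{$c=1,\dots,P$}{
    $t=iP+c$ and $X=\{v:\chi_i(v)=c\}$\\
    \ForEach{open $e$ with $e\cap X=\emptyset$, in parallel,}{
      $\delta(e)\gets\delta(e)-K^ts_i(e)$\label{ln:lower}
    }
    \ForEach{assigned $e$, in parallel,}{
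      $\capa(e)\gets\min\{\sigma_i(u,e)\,r(u)/a(u,e): u\in e\text{ uncontrolled}\}$\label{ln:cap}
    }
    \ForEach{$v\in X$, in parallel,}{
      \ForEach{$e$ assigned to $v$, one at a time,}{
        $g\gets\min\{r(u)/a(u,e):u\in e\text{ controlled by }v\}$, using current residuals\\
        $\delta(e)\gets\delta(e)+\min\{\capa(e),g\}$\label{ln:raise}
      }
    }
  }
  \ForEach{$e$, in parallel,}{
    $s_{i+1}(e)=0$ if $e$ is closed\\
    $s_{i+1}(e)=s_i(e)$ if $e$ is open and stable\\
    $s_{i+1}(e)=(1-\gamma)s_i(e)$ if $e$ is open and unstable
  }
}
Return $\delta$
\end{algorithm}

\begin{theorem}\label{thm:main}
Consider a packing LP with nonnegative real data in which every variable appears in at least one and at most $f$ constraints, and every constraint has at most $\Delta$ variables, where $f,\Delta\ge2$ are known. A maximal solution can be computed deterministically in $O(f^7\log\Delta+\log^*n)$ rounds of the LOCAL model with unique identifiers.
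\end{theorem}

\subsection{Proof of Theorem~\ref{thm:main}}
We show that all loads decay geometrically (Lemma~\ref{lem:decay}), while the step of a variable that stays open shrinks by only a polynomial factor (Lemma~\ref{lem:step}). These two facts are incompatible after $T$ sweeps, so no variable stays open.

\paragraph{Notation.}
Iterations are numbered by $t=1,\dots,TP$, as in the listing. A variable \emph{survives} a sweep if it is open at the end of it. The \emph{rivals} of $v$ in sweep $i$ are the constraints $z\ne v$ within distance $4$ of $v$ that have $\chi_i(z)=\chi_i(v)$. Since steps never increase, the quantities $\mu_i(u,e)$, $L_i(u)$, $L_i(u,z)$, $M_i(\tau)$ and $M_i(\tau,z)$ are nonincreasing in $i$. Moreover, $M_{i+1}(\tau)\le M_i^+(\tau)$.

\begin{claim}\label{clm:feasible}
Throughout the second phase, $\delta$ is feasible and closed variables remain closed.
\end{claim}
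\begin{proof}
A variable $e$ is lowered in total by at most $\sum_{t=1}^{TP}K^ts_0(e)\le2K^{TP}\rho^*(e)\le\delta^*(e)$, so it stays nonnegative. In each iteration a variable is assigned to at most one constraint. By Line~\ref{ln:cap}, the raises use at most the whole residual of an uncontrolled constraint. If $u$ is controlled by $v$, then all raised variables of $u$ are assigned to $v$, which raises them one at a time without exceeding $r(u)$. Finally, the variables of a tight constraint are closed and are never lowered, so the constraint stays tight.
\end{proof}

We next construct the colorings. The color reduction step is the defective version of Linial's step due to Kuhn~\cite{Kuh09}, with weights as in Kawarabayashi and Schwartzman~\cite{KS18}. All stages of the reduction run concurrently on data of different ages, as is done in self-stabilization~\cite{AV91}. For $z\neq v$, define
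\begin{equation}\label{eq:omega}
\omega_j(v,z)\triangleq\sum_{e\in E(v)}\mu_j(v,e)\sum_{u\in e}
\left(\frac{L_j(u,z)}{L_j(u)}+\frac{M_j((v,e,u),z)}{M_j((v,e,u))}\right),
\end{equation}
where $0/0\triangleq0$. This weight vanishes unless $z$ is within distance $4$ of $v$. Every variable has at most $f$ constraints, so each of the two fractions sums to at most $f$ over all $z$. Hence
\begin{equation}\label{eq:total}
\sum_{z\ne v}\omega_j(v,z)\le2f^2L_j(v).
\end{equation}

\begin{lemma}\label{lem:color}
Given the base coloring, the colorings $\chi_i$ can be computed using $O(h)$ rounds before sweep $0$ and $O(1)$ rounds per sweep, so that the following holds. For every $i$ and $v$, the rivals of $v$ in sweep $i$ can be partitioned into sets $Z_0,\dots,Z_{h-1}$ with
\[
\sum_{z\in Z_k}\omega_{i-k}(v,z)\le\frac{4f^2}{4^kp}\,L_{i-k}(v).
\]
\end{lemma}
\begin{proof}
For each $i$ we define colorings $\chi_i^h,\dots,\chi_i^0$, where $\chi_i^k$ has at most $p_k^2$ colors, $\chi_i^h$ is the base coloring, and $\chi_i\triangleq\chi_i^0$. Since $p_{k+1}^2=16p_k^2\le p_k^3$, we may identify the colors of $\chi_i^{k+1}$ with distinct polynomials of degree at most two over the field of size $p_k$. Let $g_z$ be the polynomial of $z$. Constraint $v$ picks a field element $x$ that minimizes the sum of $\omega_{i-k}(v,z)$ over all $z$ with $g_z\ne g_v$ and $g_z(x)=g_v(x)$. It then sets $\chi_i^k(v)\triangleq(x,g_v(x))$. Distinct polynomials agree on at most two points, so by averaging and~\eqref{eq:total} the minimum is at most $(2/p_k)\cdot2f^2L_{i-k}(v)$.

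A rival $z$ differs from $v$ under $\chi_i^h$ and agrees with it under $\chi_i^0$. Put $z$ in $Z_k$ for the largest $k$ with $\chi_i^k(z)=\chi_i^k(v)$. In the step that produced $\chi_i^k$ we had $g_z\ne g_v$ and $g_z(x)=g_v(x)$, where $x$ is the choice of $v$. This gives the stated inequality.

The step that produces $\chi_i^k$ needs only $\chi_i^{k+1}$ and $s_{i-k}$ within distance $4$. All steps with $i-k\le0$ are performed before sweep $0$, in $O(h)$ rounds. For $j\ge1$, all steps with $i-k=j$ are performed in parallel at the start of sweep $j$. Their input colorings were computed earlier.
\end{proof}

The next claim says that a constraint not dominated by $v$ has a large supply of slack.

\begin{claim}\label{clm:supply}
Let $\tau=(v,e,u)$, where $e$ is open at the start of sweep $i$ and $v$ does not dominate $u$ in this sweep. Then:
\begin{enumerate}
\item[(i)] There is a $k\in\{0,\dots,h-1\}$ with $M_{i-k}(\tau)\ge2^k\min\{L_i(u,v),\Delta\mu_i(u,e)\}\ge2^k\mu_i(u,e)$.
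\item[(ii)] If $\tau$ is stable in sweep $i$, then $\sigma_i(u,e)M_i^+(\tau)\ge\mu_i(u,e)/8>0$.
\end{enumerate}
\end{claim}
\begin{proof}
Either some term of $M_j(\tau)$ is truncated or none is. Hence, for every $j$,
\begin{equation}\label{eq:trunc}
M_j(\tau)\ge\min\{L_j(u)-L_j(u,v),\ \Lambda\mu_j(u,e)\}.
\end{equation}
Let $k$ violate~\eqref{eq:dom} for $z=v$. Then
\[
L_{i-k}(u)-L_{i-k}(u,v)\ge(2^{k+1}-1)L_{i-k}(u,v)\ge2^kL_i(u,v).
\]
Part~(i) follows from~\eqref{eq:trunc}, since $\Lambda\ge2^k\Delta$ and $L_i(u,v)\ge\mu_i(u,e)$.

Now let $\tau$ be stable, so that~\eqref{eq:stable} holds. By part~(i), $M_i^+(\tau)\ge\frac12\min\{L_i(u,v),\Delta\mu_i(u,e)\}$. By~\eqref{eq:trunc} and the case $k=0$ of~\eqref{eq:stable}, the same bound holds with $L_i(u)-L_i(u,v)$ in place of $L_i(u,v)$. One of these two loads is at least $L_i(u)/2$, so
\[
M_i^+(\tau)\ge\tfrac14\min\{L_i(u),\Delta\mu_i(u,e)\}.
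\]
Finally, $\sigma_i(u,e)\min\{L_i(u),\Delta\mu_i(u,e)\}\ge\mu_i(u,e)/2$.
\end{proof}

Let $e\in E(v)$ be a stable variable that survives sweep $i$. We call $e$ \emph{obstructed at $v$} if some $u\in e$ satisfies one of the following, where $\tau=(v,e,u)$:
\begin{enumerate}
\item[(a)] A rival of $v$ dominates $u$.
\item[(b)] $v$ does not dominate $u$, and the sum of $M_i(\tau,z)$ over the rivals $z$ of $v$ exceeds $M_i^+(\tau)/2$.
\end{enumerate}
Otherwise we call $e$ \emph{clear at $v$}. Obstructed variables carry little load, and clear variables are raised by a large amount.

\begin{lemma}\label{lem:winwin}
Fix a constraint $v$ and a sweep $i$, and let $t=iP+\chi_i(v)$.
\begin{enumerate}
\item[(i)] The sum of $\mu_i(v,e)$ over the variables obstructed at $v$ is at most $\frac16\sum_{k=0}^{h-1}2^{-k}L_{i-k}(v)$.
\item[(ii)] Every variable $e$ that is clear at $v$ is raised by at least $K^ts_i(e)/16$ in iteration $t$.
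\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $Z_0,\dots,Z_{h-1}$ be as in Lemma~\ref{lem:color}. Since $p\ge96f^2$,
\[
S\triangleq\sum_{k=0}^{h-1}2^{k+2}\sum_{z\in Z_k}\omega_{i-k}(v,z)
\le\frac{16f^2}{p}\sum_{k=0}^{h-1}2^{-k}L_{i-k}(v)
\le\frac16\sum_{k=0}^{h-1}2^{-k}L_{i-k}(v).
\]
Expand $S$ by~\eqref{eq:omega}. It suffices to show that the terms of each obstructed variable $e$ add up to at least $\mu_i(v,e)$. In case~(a), let $z\in Z_k$ dominate $u$. By~\eqref{eq:dom}, the term of $e$, $u$ and $z$ is at least $2^{k+2}\mu_{i-k}(v,e)2^{-k-1}\ge\mu_i(v,e)$. In case~(b), inequality~\eqref{eq:stable} holds, and $M_i^+(\tau)>0$ by Claim~\ref{clm:supply}. So for every $k$ and every $z\in Z_k$,
\[
2^{k+2}\mu_{i-k}(v,e)\,\frac{M_{i-k}(\tau,z)}{M_{i-k}(\tau)}\ \ge\ 2\mu_i(v,e)\,\frac{M_i(\tau,z)}{M_i^+(\tau)}.
\]
Summing over the rivals gives more than $\mu_i(v,e)$.

(ii) Let $X$ be the class selected in iteration $t$. A constraint that dominates some $u\in e$ shares a variable with $u$, and so it is within distance $4$ of $v$. Since (a) fails, no member of $X\setminus\{v\}$ dominates a constraint of $e$. Every constraint of $e$ dominates itself, so $e\cap X=\{v\}$. Moreover, a constraint of $e$ is controlled by $v$ if $v$ dominates it, and is uncontrolled otherwise. Thus $e$ is assigned to $v$. Since $e$ survives, Line~\ref{ln:raise} makes none of its constraints tight, and hence it raises $e$ by $\capa(e)$.

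Let $u\in e$ be uncontrolled, and let $\tau=(v,e,u)$. The variables counted in $M_i^+(\tau)$ are open throughout the sweep and avoid $v$. Such a variable meets $X$ only if it contains a rival of $v$. Since (b) fails, those that avoid $X$ contribute at least $M_i^+(\tau)/2$. All of them are lowered in Line~\ref{ln:lower}, after which $r(u)\ge K^tM_i^+(\tau)/2$. By Claim~\ref{clm:supply}(ii),
\[
\frac{\sigma_i(u,e)\,r(u)}{a(u,e)}\ge\frac{K^t\mu_i(u,e)}{16\,a(u,e)}=\frac{K^ts_i(e)}{16}.
\]
Therefore $\capa(e)\ge K^ts_i(e)/16$.
\end{proof}

\begin{lemma}\label{lem:decay}
For every constraint $v$ and every $i\le T$, we have $L_i(v)\le\Delta\,r^*(v)\,\theta^i$.
\end{lemma}
\begin{proof}
Let $B_j\triangleq\Delta r^*(v)\theta^j$ for every integer $j$. Since $\mu_0(v,e)=a(v,e)\rho^*(e)\le r^*(v)$, the bound holds for $i\le0$. Assume that it holds up to index $i$, where $0\le i<T$, and consider sweep $i$.

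By Lemma~\ref{lem:winwin}(i) and $2\theta\ge3/2$, the variables obstructed at $v$ contribute at most
\[
\frac{B_i}{6}\sum_{k\ge0}(2\theta)^{-k}\le\frac{B_i}{2}
\]
to $L_i(v)$.

Let $t=iP+\chi_i(v)$. An iteration $t'<t$ belongs to a sweep $j$ with $i-(t-t')\le j\le i$. It increases $r(v)$ by at most $K^{t'}L_j(v)\le K^{t'}B_{i-(t-t')}$. Also $r^*(v)\le B_{i-t}$, because $t>i$. Hence, at the start of iteration $t$,
\[
r(v)\le\sum_{t'=0}^{t-1}K^{t'}B_{i-(t-t')}\le K^tB_i\sum_{l\ge1}(K\theta)^{-l}\le\frac{K^tB_i}{64}.
\]
No variable of $v$ is lowered in iteration $t$. By Lemma~\ref{lem:winwin}(ii), each variable $e$ that is clear at $v$ uses at least $K^t\mu_i(v,e)/16$ of this residual. By feasibility, the clear variables contribute at most $B_i/4$ to $L_i(v)$.

Thus the stable survivors contribute at most $3B_i/4$. The step of every other variable is multiplied by at most $1-\gamma$. It follows that
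\[
L_{i+1}(v)\le(1-\gamma)L_i(v)+\gamma\cdot\tfrac34B_i\le\theta B_i=B_{i+1}.\qedhere
\]
\end{proof}

Reducing a step decreases the supplies of other variables, which may make them unstable in turn. The next lemma shows that $\gamma$ is small enough to contain this feedback. Its counting argument is a discrete form of the rising sun lemma.

\begin{lemma}\label{lem:step}
If $e$ survives all $T$ sweeps, then $s_T(e)\ge s_0(e)/(4\Delta\Lambda)$.
\end{lemma}
\begin{proof}
Let $d$ be the number of sweeps in which $e$ is unstable. Then $s_T(e)=(1-\gamma)^ds_0(e)\ge2^{-2\gamma d}s_0(e)$. Fix a triple $\tau=(v,e,u)$, and let $d_\tau$ be the number of sweeps in which it is unstable. Put
\[
\xi\triangleq\mu_T(u,e)/4>0,\qquad N_j\triangleq\max\{M_j(\tau),\xi\}.
\]
The sequence $N_j$ is nonincreasing, and $N_0\le\Delta\Lambda\mu_0(u,e)$.

Suppose that $\tau$ is unstable in sweep $i$. We claim that $N_{i-k}>2^{k+1}N_{i+1}$ for some $k\ge0$. If $M_{i+1}(\tau)\ge\xi$, take a $k$ that violates~\eqref{eq:stable} and use $M_i^+(\tau)\ge M_{i+1}(\tau)=N_{i+1}$. Otherwise $N_{i+1}=\xi$. As $v$ does not dominate $u$, Claim~\ref{clm:supply}(i) gives a $k$ with $N_{i-k}\ge2^k\mu_i(u,e)\ge2^{k+2}\xi$. This proves the claim.

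Let $F_j\triangleq j+\log N_j$ for $0\le j\le T$. We always have $F_{j+1}\le F_j+1$. If $\tau$ is unstable in sweep $i$, then the claim gives $F_{i+1}<F_j$ for $j=\max\{i-k,0\}$. So the running maximum of $F$ grows by at most one per sweep, and does not grow in a sweep in which $\tau$ is unstable. Hence $F_T\le F_0+T-d_\tau$, which gives
\[
d_\tau\le\log\frac{N_0}{N_T}\le\log\frac{4\Delta\Lambda\,\mu_0(u,e)}{\mu_T(u,e)}\le\log(4\Delta\Lambda)+2\gamma d.
\]
Summing over the at most $f^2$ triples of $e$, we get $d\le f^2\log(4\Delta\Lambda)+d/2$. Therefore $2\gamma d=d/(2f^2)\le\log(4\Delta\Lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\Delta<f$, we use Linial's algorithm to color the variables with $O(f^2\Delta^2)=O(f^4)$ colors, so that variables sharing a constraint get different colors. Raising the classes greedily takes $O(f^4+\log^*n)$ rounds in total. From now on assume that $\Delta\ge f$, and run Algorithm~\ref{alg}.

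The output is feasible by Claim~\ref{clm:feasible}. Suppose that a variable $e$ is open at the end. Let $v\in e$ attain the minimum in the definition of $\rho^*(e)$, so that $\mu_0(v,e)=r^*(v)>0$. By Lemmas~\ref{lem:step} and~\ref{lem:decay},
\[
\frac{r^*(v)}{4\Delta\Lambda}\le\mu_T(v,e)\le L_T(v)\le\Delta\,r^*(v)\,\theta^T.
\]
But $\theta^T\le\exp(-T/(16f^2))<1/(4\Delta^2\Lambda)$, a contradiction. Hence the output is maximal.

Domination, assignment, caps and stability depend only on current and stored data within constant distance. The sequential loop of a constraint $v\in X$ involves only constraints within distance two, and $v$ simulates it locally. So every iteration takes $O(1)$ rounds, and by Lemma~\ref{lem:color} the second phase takes $O(h+TP)=O(f^6\log\Delta)$ rounds. The first phase takes $O(f(\log\Delta+TP))=O(f^7\log\Delta)$ rounds, and the base coloring takes $O(\log^*n)$ rounds.
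\end{proof}

\subsection{Consequences}
\begin{corollary}
In the model of Theorem~\ref{thm:main}, each of the following can be computed deterministically in $O(f^7\log\Delta+\log^*n)$ rounds.
\begin{enumerate}
\item[(i)] An $f$-approximate minimum weight set cover, for nonnegative weights, when every element is in at least one and at most $f$ sets and every set has at most $\Delta$ elements.
\item[(ii)] Given a feasible solution $\delta_0$ of a packing LP as in Theorem~\ref{thm:main}, a maximal solution $\delta\ge\delta_0$.
\item[(iii)] A minimal solution $x\ge0$ of a feasible covering system $\sum_ea(v,e)x(e)\ge w(v)$, $v\in V$, whose data are as in Theorem~\ref{thm:main}.
\end{enumerate}
\end{corollary}
\begin{proof}
(i) We use the argument of~\cite{BE81}. Take the sets as constraints, their weights as capacities, and the elements as variables, with $0/1$ coefficients. For a maximal $\delta$, the tight sets form a cover $C$, and
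\[
w(C)=\sum_{v\in C}\sum_{e\in E(v)}\delta(e)\le f\sum_e\delta(e)\le f\cdot OPT
\]
by weak duality.

(ii) Apply Theorem~\ref{thm:main} with the residuals of $\delta_0$ as capacities, and add the result to $\delta_0$.

(iii) The vector $\bar x(e)\triangleq\max_{v\in e}w(v)/a(v,e)$ is feasible. Substitute $x=\bar x-\delta$ and add a constraint $\delta(e)\le\bar x(e)$ for each $e$, simulated by the node of $e$. This gives a packing LP with at most $f+1$ constraints per variable. If $\delta$ is maximal, then no coordinate of $x$ can be decreased.
\end{proof}

\section{Removing the knowledge of $\Delta$}\label{sec:noDelta}
As in~\cite{BEKS18}, we may ask for a running time that depends only on local degrees. Since every feasible solution extends to a maximal one, the standard method of increasing guesses applies. Let $\Delta(e)\triangleq\max\{2,\max_{v\in e}|E(v)|\}$.

\begin{theorem}
In the setting of Theorem~\ref{thm:main}, suppose that the nodes know $f$ and a polynomial upper bound on $n$, but not $\Delta$. A maximal solution can be computed deterministically so that every variable $e$ has its final value after $O(f^7\log\Delta(e)+\log^*n)$ rounds.
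\end{theorem}
\begin{proof}
Let $\bar n\ge2$ be the known bound on $n$. Put $\ell\triangleq\lceil(\log^*\bar n)/f^7\rceil$ and $D_j\triangleq2^{2^j\ell}$. Start with $\delta=0$. In stage $j=0,1,\dots$, apply Theorem~\ref{thm:main} with degree bound $D_j$ to the open variables that have $\Delta(e)\le D_j$, using the current residuals as capacities, and add the result to $\delta$. Every participating constraint has at most $D_j$ variables. Hence all participating variables become closed, and they take no part in later stages.

Stage $j$ is allotted $O(f^7\log D_j+\log^*\bar n)=O(2^jf^7\ell)$ rounds, a number known to all nodes. The first $j$ with $D_j\ge\Delta(e)$ satisfies $2^j\ell\le\max\{\ell,2\log\Delta(e)\}$. So $e$ is closed after $O(f^7\log\Delta(e)+f^7\ell)$ rounds, and $f^7\ell\le f^7+\log^*\bar n$.
\end{proof}

\end{document}
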